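\documentclass{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{aspta}{Assumption A}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cl}{\mathop{\mathrm{cl}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bD}{\bar{\mathcal{D}}}

\begin{document}

\title{Consistent order estimation by monotone chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that i.i.d.\ observations are drawn from a density that belongs
to an increasing sequence of models, and that we wish to identify the
first model that contains it. Gassiat and van Handel proved that
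penalized likelihood achieves this almost surely, without a prior bound
on the order, for penalties down to the scale $\log\log n$, and that this
scale cannot be lowered. We give a short, self-contained proof of these
results and of the pathwise likelihood bounds behind them. The key point
is that a chain of decreasing upper brackets has increments of one sign,
whose relevant tail is sub-Gaussian. One elementary lemma then replaces
all of the empirical process theory used in the original proof.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\cM_1\subseteq\cM_2\subseteq\cdots$ be families of probability
densities, and let $X_1,X_2,\ldots$ be independent samples from a density
$f^\star$ in their union. The order $q^\star$ is the index at which
$f^\star$ first appears. It is commonly estimated by maximizing
\[
  \sup_{f\in\cM_q}\ell_n(f)-\pen(n,q)
\]
over $q\ge1$, where $\ell_n$ is the log-likelihood of the first $n$
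samples. How small can the penalty be if the estimator is to settle on
$q^\star$ almost surely?

The scale $\log\log n$ appears already in the work of Hannan and Quinn
\cite{HQ79} on autoregressions of bounded order. Without a bound on the
order, infinitely many models must be controlled at once. This was done
for Markov chains by Csisz\'ar and Shields \cite{CS00}, and small
penalties in that setting were studied by van Handel \cite{vH11}. For
general i.i.d.\ models the question was answered by Gassiat and van
Handel \cite{GvH13}. They proved a pathwise upper bound on the likelihood
ratio that is uniform in the order, deduced strong consistency, and showed
by a lower bound that $\log\log n$ is the minimal scale. Recent work on
dependent data \cite{Men26} obtains consistency in probability for larger
penalties, and does not recover these results.

The proof in \cite{GvH13} rests on two substantial theorems. The first is
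van de Geer's uniform Bernstein inequality under bracketing
\cite[Theorem 5.11]{vdG00}. To exclude overestimation, it is used through
the proof of \cite[Theorem 7.4]{vdG00}, together with a version of
Etemadi's inequality. It is used again in a separate argument that excludes
underestimation. The second is the compact law of the iterated logarithm
for empirical processes \cite{Oss87,LT89}, which is needed for the lower
bound. Behind both lies chaining with adaptive truncation
\cite{Bas85,Oss87}: each link of the chain is truncated at its own level
so that Bernstein's inequality applies, and the discarded parts are
estimated separately. This device is retained in streamlined treatments
such as \cite{Pol02,vdGL13}.

The purpose of this paper is to show that this machinery can be dispensed
with. If a function is approached from above by a decreasing sequence of
brackets, then every link of the chain is nonpositive. A centered sum of
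independent nonpositive variables has a sub-Gaussian upper tail as soon as
second moments exist, and the upper tail is the only one we need. The
links therefore require no truncation. Since this tail bound comes from a
supermartingale, it also holds for all sample sizes at once. We obtain a
single likelihood inequality that excludes both overestimation and
underestimation, using only Ville's inequality and the Borel--Cantelli
lemma. For the lower bound we need in addition the strong law of large
numbers and the law of the iterated logarithm, both for real random
variables.

Most of the ingredients are known. Nesting brackets by running minima is
the usual first step of the truncation argument, see
\cite[section 6.1]{vdGL13}. The one-sided tail bound can be found in
Maurer \cite{Mau03}, and the supermartingale method of Ville \cite{Vil39}
is surveyed in \cite{HRMS20}. Obtaining an iterated logarithm from a
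geometric family of supermartingales goes back to Darling and Robbins
\cite{DR67}. Peeling in the Hellinger distance and modifying the logarithm
near zero are standard \cite{WS95,vdG00}. In the lower bound, the expansion
of the likelihood is that of \cite{GvH13}, and the reduction of a cluster
set to the scalar law follows an idea of Finkelstein \cite{Fin71}. What we
have not found in the literature is the use of the sign of the links to
eliminate truncation (Lemma \ref{lem:chain}), and the resulting proofs.

Section \ref{sec:pathwise} fixes notation and states the pathwise bounds,
and section \ref{sec:consist} states their consequences for order
estimation. The appendices contain the proofs. The consistency theorem
requires only Appendices \ref{app:upper} and \ref{app:consist}. Results of
\cite{GvH13} are numbered as in the arXiv version.

\section{Pathwise bounds on the likelihood}
\label{sec:pathwise}

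\subsection{Setting and notation}

We work in the setting of \cite{GvH13}. For $q,n\ge1$, let $\cM_q^n$ be a
set of strictly positive probability densities on a measure space
$(E,\mathcal{E},\mu)$. These sets increase in both $q$ and $n$, and we put
$\cM_q=\bigcup_n\cM_q^n$ and $\cM_0=\varnothing$. The observations
$(X_i)_{i\ge1}$ are i.i.d.\ with density
$f^\star\in\cM_{q^\star}\setminus\cl\cM_{q^\star-1}$, the closure being
taken in $L^1(d\mu)$. Write
\[
  \ell_n(f)=\sum_{i=1}^n\log f(X_i),\qquad
  \Delta_n(q,p)=\sup_{f\in\cM_q^n}\ell_n(f)-\sup_{f\in\cM_p^n}\ell_n(f).
\]
The norm and inner product of $L^2=L^2(f^\star d\mu)$ are denoted by
$\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and
\[
  Pg=\int gf^\star d\mu,\qquad S_n(g)=\sum_{i=1}^n\{g(X_i)-Pg\}.
\]
The Hellinger distance from $f$ to $f^\star$ is
$h(f)=\|\sqrt{f/f^\star}-1\|_2$. Expanding the square gives
\begin{equation}
\label{eq:hell}
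  h(f)^2\le2,\qquad P\big(\sqrt{f/f^\star}-1\big)=-h(f)^2/2.
\end{equation}
A bracket is a set $[l,u]=\{g:l\le g\le u\text{ pointwise}\}$, and its
width is $\|u-l\|_2$. The least number of brackets of width at most
$\delta$ that cover a class $\cQ$ is denoted by $\cN(\cQ,\delta)$.

\begin{rem}
Our upper bounds hold for all $f$ outside a single null set, and our lower
bounds use only a fixed countable family of densities. Suprema may
therefore be read either pointwise or, as in \cite{GvH13}, as essential
suprema.
\end{rem}

\subsection{Upper bound}

The upper bound requires control of the local entropy, that is, of the
classes
$\mathcal{H}_q^n(\varepsilon)=\{\sqrt{f/f^\star}:f\in\cM_q^n,\
h(f)\le\varepsilon\}$.

\begin{aspta}
There are increasing functions $K(n)\ge1$ and $\eta(q)\ge q$ such that,
for all sufficiently large $n$, all $q\ge q^\star$ and all
$0<\delta\le\varepsilon$,
\[
  \cN(\mathcal{H}_q^n(\varepsilon),\delta)\le
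  \left(\frac{K(n)\varepsilon}{\delta}\right)^{\eta(q)}.
\]
\end{aspta}

Throughout, we put $\beta(n)=\log K(2n)\vee\log\log n$.

\begin{thm}
\label{thm:upper}
Let Assumption A hold, and let $C=1000$. Almost surely, for all
sufficiently large $n$, the inequality
\begin{equation}
\label{eq:main}
  \ell_n(f)-\ell_n(f^\star)\le-\frac n2\,h(f)^2
  +C\{\eta(q)\log(eK(2n))+\log\log n\}
\end{equation}
holds simultaneously for all $q\ge q^\star$ and $f\in\cM_q^n$. In
particular,
\begin{equation}
\label{eq:lil}
  \limsup_{n\to\infty}\frac1{\beta(n)}\sup_{q\ge q^\star}
  \frac{\Delta_n(q,q^\star)}{\eta(q)}\le2C\quad\text{a.s.}
\end{equation}
\end{thm}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}. The
conclusion \eqref{eq:lil} is \cite[Theorem 2.3]{GvH13}. We keep the
negative term in \eqref{eq:main} because it also disposes of the models of
order less than $q^\star$.

\subsection{Lower bound}

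In this subsection $\cM_q^n=\cM_q$ for all $n$. For $f\ne f^\star$ let
$d_f=(\sqrt{f/f^\star}-1)/h(f)$, which is a unit vector in $L^2$, and
define
\[
  \cD_q(\varepsilon)=\{d_f:f\in\cM_q,\ 0<h(f)\le\varepsilon\},\qquad
  \bD_q=\bigcap_{\varepsilon>0}\cl\cD_q(\varepsilon),
\]
with closures in $L^2$. Let $\cD_q=\bigcup_\varepsilon\cD_q(\varepsilon)$.
The set $\bD_q^c$ of continuously accessible points consists of those
$d\in\bD_q$ for which there is a family
$(f_s)_{0<s\le1}\subseteq\cM_q\setminus\{f^\star\}$ such that
$s\mapsto h(f_s)$ is continuous, and $h(f_s)\to0$ and
$\|d_{f_s}-d\|_2\to0$ as $s\to0$. Finally, put
\[
  L_0^2=\{g\in L^2:\|g\|_2\le1,\ Pg=0\},\qquad
  \Phi(\mathcal{A},g)=\sup_{d\in\mathcal{A}}(\langle d,g\rangle)_+^2,
\]
with $\Phi(\varnothing,g)=0$. The next result is
\cite[Theorem 2.6]{GvH13}.

\begin{thm}
\label{thm:lower}
Let $q^\star\le p<q$. Suppose that
$\int_0^1\sqrt{\log\cN(\cD_q,u)}\,du<\infty$, and that $\cD_q$ has an
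envelope $D\in L^{2+\alpha}(f^\star d\mu)$ for some $\alpha>0$. Then,
almost surely,
\begin{align*}
  \sup_{g\in L_0^2}\{\Phi(\bD_q^c,g)-\Phi(\bD_p,g)\}
  &\le\limsup_{n\to\infty}\frac{\Delta_n(q,p)}{\log\log n}\\
  &\le\sup_{g\in L_0^2}\{\Phi(\bD_q,g)-\Phi(\bD_p^c,g)\}.
\end{align*}
\end{thm}

It follows that the rate in \eqref{eq:lil} cannot be improved when $K$ is
constant \cite[Corollary 2.7]{GvH13}.

\begin{cor}
\label{cor:lower}
Suppose that some $q>q^\star$ satisfies the assumptions of Theorem
\ref{thm:lower} and that $\bD_q^c\setminus\bD_{q^\star}\ne\varnothing$.
Then there is a nonrandom $\Gamma>0$ such that
$\limsup_n\Delta_n(q,q^\star)/\log\log n\ge\Gamma$ a.s.
\end{cor}

Both results are proved in Appendix \ref{app:lower}.

\section{Consistency and minimal penalties}
\label{sec:consist}

We now return to general $\cM_q^n$ and consider the estimator
\[
  \hat q_n=\argmax_{q\ge1}
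  \Big\{\sup_{f\in\cM_q^n}\ell_n(f)-\pen(n,q)\Big\}.
\]
The following is the consistency theorem \cite[Theorem 3.1]{GvH13}.

\begin{thm}
\label{thm:consist}
Let Assumption A hold with $\log K(n)=o(n)$. Suppose that $\pen(n,q)$ is
increasing in $q$ and that
\[
  \lim_{n\to\infty}\sup_{q>q^\star}
  \frac{\eta(q)\beta(n)}{\pen(n,q)-\pen(n,q^\star)}=0,\qquad
  \lim_{n\to\infty}\frac{\pen(n,q^\star)-\pen(n,1)}{n}=0.
\]
Then $\hat q_n\to q^\star$ a.s.
\end{thm}

\begin{rem}
In \cite{GvH13} the last condition is printed as
$\max_{q<q^\star}\pen(n,q)/n\to0$. The range should be $q\le q^\star$,
which is what the proof there uses and which implies our condition. To see
that the correction is needed, let $E$ have two points, $\cM_1^n=\{f_1\}$,
and $\cM_q^n=\{f_1,f^\star\}$ for $q\ge2$, with $K=2$ and $\eta(q)=q$. The
penalty $(q-1)n^2$ satisfies the printed conditions, but eventually
$\hat q_n=1\ne q^\star$.
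\end{rem}

For models that do not depend on $n$, the upper and lower bounds together
identify the minimal penalty \cite[Corollaries 3.2 and 3.3]{GvH13}.

\begin{cor}
\label{cor:minimal}
Let $\cM_q^n=\cM_q$ and $\pen(n,q)=\eta(q)\varpi(n)$, where $\eta$ is
positive and strictly increasing.
\begin{enumerate}
\item If Assumption A holds with this $\eta$ and a constant $K$, and if
$\varpi(n)/\log\log n\to\infty$ and $\varpi(n)/n\to0$, then
$\hat q_n\to q^\star$ a.s.
\item If the assumptions of Corollary \ref{cor:lower} hold and
$\varpi(n)=c\log\log n$ with $c>0$ sufficiently small, then
$\hat q_n\ne q^\star$ infinitely often a.s.
\end{enumerate}
\end{cor}

The proofs are in Appendix \ref{app:consist}. The applications to location
mixtures in \cite{GvH13} combine these general results with the geometric
estimates of \cite{GvH14}. Those estimates are a separate matter, which we
do not revisit.

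\appendix

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We use Ville's inequality \cite{Vil39}: if $(M_n)_{n\ge0}$ is a nonnegative
supermartingale with $M_0=1$, then
$\mathbf{P}[\sup_nM_n>e^t]\le e^{-t}$. Define
\[
  \varphi(y)=y\quad(y\le0),\qquad\varphi(y)=\log(1+y)\quad(y\ge0).
\]
This function is increasing and $1$-Lipschitz, and
$\log(1+y)\le\varphi(y)\le y$ for $y\ge-1$.

\begin{lem}
\label{lem:ville}
Let $w\in L^2$, $a>0$ and $t\ge0$. Suppose that either $w\le0$ (so that
$\varphi(w)=w$) or $a\ge1$. Then, with probability at least $1-e^{-t}$,
\[
  S_n(\varphi(w))\le\frac{n\|w\|_2^2}{2a}+at\qquad\text{for all }n.
\]
\end{lem}

\begin{proof}
Let $\rho(z)=e^z-1-z$. For $y\le0$ we have $\rho(y/a)\le y^2/(2a^2)$. For
$y\ge0$ and $a\ge1$, the power series of $\rho$ gives
\[
  \rho(\varphi(y)/a)\le\frac{\rho(\varphi(y))}{a^2}
  =\frac{y-\log(1+y)}{a^2}\le\frac{y^2}{2a^2}.
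\]
Thus $\psi=\varphi(w)/a$ and $c=\|w\|_2^2/(2a^2)$ satisfy
$Pe^\psi\le1+P\psi+c\le e^{P\psi+c}$. Now apply Ville's inequality to the
supermartingale $\exp(S_n(\psi)-nc)$.
\end{proof}

The next lemma is the only chaining argument in this paper.

\begin{lem}[Monotone chaining]
\label{lem:chain}
Let $\cQ\subseteq L^2$, $\delta>0$ and $\delta_j=2^{-j}\delta$. Suppose
that for each $g\in\cQ$ and $j\ge0$ we are given a function $u_j^g\ge g$
with $\|u_j^g-g\|_2\le\delta_j$, and that $\{u_j^g:g\in\cQ\}$ has at most
$N_j<\infty$ elements. Put $H_j=j+\log(N_0\cdots N_j)$. Then for any
$x\ge0$ and $a_1,a_2,\ldots>0$, with probability at least $1-e^{-x}$,
\[
  S_n(g-u_0^g)\le\sum_{j\ge1}
  \left\{\frac{2n\delta_j^2}{a_j}+a_j(H_j+x)\right\}
  \qquad\text{for all $n$ and all }g\in\cQ.
\]
\end{lem}

\begin{proof}
Let $v_j=\min(u_0^g,\ldots,u_j^g)$ and $w_j=v_j-v_{j-1}$. Then
\[
  g-u_{j-1}^g\le w_j\le0,
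\]
so $\|w_j\|_2\le2\delta_j$. As $g$ varies, $w_j$ ranges over at most
$N_0\cdots N_j=e^{H_j-j}$ functions. Apply Lemma \ref{lem:ville} to each of
them with $a=a_j$ and $t=H_j+x$. Outside an event of probability at most
$\sum_{j\ge1}e^{-j-x}\le e^{-x}$, we obtain
\[
  S_n(w_j)\le\frac{2n\delta_j^2}{a_j}+a_j(H_j+x)
  \qquad\text{for all }n,j,g.
\]
Now $g-u_0^g=w_1+\cdots+w_k+(g-v_k)$. As $g\le v_k$, we have
$S_n(g-v_k)\le nP(v_k-g)\le n\delta_k$, and it remains to let $k\to\infty$.
\end{proof}

We apply these lemmas to the likelihood on a single Hellinger ball.

\begin{prop}
\label{prop:ball}
Let $\varepsilon>0$, $K,\eta\ge1$ and $x\ge0$. Let $\mathcal{F}$ be a family
of densities with $h(f)\le\varepsilon$, such that
$\cN(\{\sqrt{f/f^\star}:f\in\mathcal{F}\},\delta)\le
(K\varepsilon/\delta)^\eta$ for $0<\delta\le\varepsilon$. Then, with
probability at least $1-2e^{-x}$, for all $n$ and all $f\in\mathcal{F}$,
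\[
  \ell_n(f)-\ell_n(f^\star)\le
  -nh(f)^2+\frac{n\varepsilon^2}{4}+832\,\eta\log(eK)+128\,x.
\]
\end{prop}

\begin{proof}
Write $g=\sqrt{f/f^\star}-1$. As $\log(1+g)\le\varphi(g)\le g$, it follows
from \eqref{eq:hell} that
\begin{equation}
\label{eq:drift}
  \ell_n(f)-\ell_n(f^\star)\le2S_n(\varphi(g))+2nP\varphi(g)
  \le2S_n(\varphi(g))-nh(f)^2.
\end{equation}
For each $j\ge0$, the brackets supply a function $b_j\ge g$ with
$\|b_j-g\|_2\le2^{-j}\varepsilon$, chosen from a fixed set of at most
$N_j=(2^jK)^\eta$ functions. Since $\varphi$ is increasing and
$1$-Lipschitz, Lemma \ref{lem:chain} applies to the functions $\varphi(g)$,
with $\delta=\varepsilon$ and upper approximations $\varphi(b_j)$. For
$j\ge1$,
\[
  H_j=j+\eta(j+1)\log K+\tfrac12\eta j(j+1)\log2\le2j^2\eta\log(eK).
\]
Take $a_j=32\cdot2^{-j}$ and recall that $\sum_{j\ge1}j^22^{-j}=6$. With
probability at least $1-e^{-x}$, we have for all $n$ and $f$
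\[
  S_n(\varphi(g)-\varphi(b_0))\le
  \frac{n\varepsilon^2}{16}+32\{12\,\eta\log(eK)+x\}.
\]
Next, $\|b_0\|_2\le2\varepsilon$. Apply Lemma \ref{lem:ville} with $a=32$
and $t=\eta\log K+x$ to each of the at most $K^\eta$ functions $b_0$. With
probability at least $1-e^{-x}$, we have for all $n$ and $f$
\[
  S_n(\varphi(b_0))\le\frac{n\varepsilon^2}{16}+32\{\eta\log K+x\}.
\]
Add the last two displays and substitute in \eqref{eq:drift}.
\end{proof}

It remains to take a union bound over the balls.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For all large integers $m$, all $q\ge q^\star$ and $s=0,\ldots,m$, apply
Proposition \ref{prop:ball} with $K=K(2^m)$, $\eta=\eta(q)$ and
\[
  \varepsilon^2=2^{1-s},\qquad
  \mathcal{F}=\{f\in\cM_q^{2^m}:h(f)\le\varepsilon\},\qquad
  x=q+3\log m.
\]
As $\sum_m\sum_q2(m+1)m^{-3}e^{-q}<\infty$, the Borel--Cantelli lemma shows
that almost surely, for all large $m$, the conclusion of the proposition
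holds for every $q$ and $s$.

Given $n$ and $f\in\cM_q^n$, choose $m$ with $n\le2^m<2n$, and let $s\le m$
be the largest integer with $h(f)^2\le2^{1-s}=\varepsilon^2$. By
\eqref{eq:hell}, $s\ge0$. If $s<m$ then $\varepsilon^2<2h(f)^2$, and if
$s=m$ then $\varepsilon^2\le2/n$. In both cases
$n\varepsilon^2/4\le nh(f)^2/2+1/2$. As $q\le\eta(q)$, we obtain for all
large $n$, uniformly in $q$ and $f$,
\[
  \ell_n(f)-\ell_n(f^\star)\le-\frac n2\,h(f)^2
  +960\,\eta(q)\log(eK(2n))+384\log m+\frac12.
\]
This proves \eqref{eq:main}, because $\log m\sim\log\log n$. Finally,
$f^\star\in\cM_{q^\star}^n$ for large $n$, so that
$\Delta_n(q,q^\star)\le\sup_{f\in\cM_q^n}\ell_n(f)-\ell_n(f^\star)$, and
\eqref{eq:lil} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Write $L_n=\log\log n$ and $I_n(v)=S_n(v)/\sqrt{2nL_n}$. The
Hartman--Wintner theorem \cite{HW41} states that for each fixed $v\in L^2$
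\begin{equation}
\label{eq:hw}
  \limsup_{n\to\infty}I_n(v)=\|v-Pv\|_2\quad\text{a.s.}
\end{equation}
We first deduce from \eqref{eq:hw} and Lemma \ref{lem:chain} the part of the
compact law of the iterated logarithm that we need.

\begin{prop}
\label{prop:compact}
Let $\cQ\subseteq L^2$ satisfy
$\int_0^1\sqrt{\log\cN(\cQ,u)}\,du<\infty$. Almost surely, every
subsequence of $(I_n)$ has a further subsequence that converges uniformly
on $\cQ$ to $\langle\cdot,g\rangle$ for some $g\in L_0^2$.
\end{prop}

\begin{proof}
We may assume that $\cQ=-\cQ$, as adjoining $-\cQ$ at most doubles the
bracketing numbers. Fix a rational $\delta\in(0,1]$. In Lemma
\ref{lem:chain}, take for $u_j^d$ the upper ends of brackets from minimal
covers, so that $N_j=\cN(\cQ,\delta_j)$, and write $\pi_\delta d=u_0^d$.
Subadditivity of the square root and the entropy condition give
\[
  J:=\sum_{j\ge1}\delta_j\sqrt{H_j}\le\sum_{j\ge1}\delta_j\sqrt j
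  +2\sum_{i\ge0}\delta_i\sqrt{\log N_i}<\infty.
\]
For each $m\ge1$, apply the lemma with $x=2\log m$ and
$a_j=\delta_j\{2^{m+1}/(H_j+x)\}^{1/2}$. When $n\le2^m<2n$, the resulting
bound is at most $4\sqrt n\,(J+\delta\sqrt{2\log m})$. By the
Borel--Cantelli lemma,
\begin{equation}
\label{eq:equi}
  \limsup_{n\to\infty}\sup_{d\in\cQ}I_n(d-\pi_\delta d)\le4\delta
  \quad\text{a.s.}
\end{equation}

Let $V$ be the rational linear span of all the functions $\pi_\delta d$;
this is a countable set. Fix a sample path on which \eqref{eq:equi} holds
for all rational $\delta\in(0,1]$ and \eqref{eq:hw} holds for all $v\in V$.
By diagonal extraction, any subsequence has a further subsequence along
which $I_n(v)$ converges for every $v\in V$. The limit is
$\mathbb{Q}$-linear in $v$ and is bounded in absolute value by
$\|v-Pv\|_2$. It thus defines a linear functional of norm at most one on
the closure of $\{v-Pv:v\in V\}$, and so equals $\langle v,g\rangle$ for
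some $g\in L_0^2$. As $\pi_\delta$ takes finitely many values and
$\|\pi_\delta d-d\|_2\le\delta$, we deduce from \eqref{eq:equi} that along
this subsequence
\[
  \limsup_n\sup_{d\in\cQ}\{I_n(d)-\langle d,g\rangle\}\le5\delta.
\]
Let $\delta\to0$ and use $\cQ=-\cQ$.
\end{proof}

Along such a subsequence the likelihood has an explicit quadratic
approximation, as in \cite[Appendix B]{GvH13}. Define
\[
  \Lambda_n(f)=\frac{\ell_n(f)-\ell_n(f^\star)}{L_n},\qquad
  Z_n^r=\sup_{f\in\cM_r}\Lambda_n(f).
\]
Note that $Z_n^r\ge\Lambda_n(f^\star)=0$ for $r\ge q^\star$.

\begin{prop}
\label{prop:expand}
Under the assumptions of Theorem \ref{thm:lower}, the following holds almost
surely. If $g\in L_0^2$ and $I_n\to\langle\cdot,g\rangle$ uniformly on
$\cD_q$ along a subsequence, then along that subsequence
\[
  \Phi(\bD_r^c,g)\le\liminf_nZ_n^r\le\limsup_nZ_n^r\le\Phi(\bD_r,g),
  \qquad q^\star\le r\le q.
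\]
\end{prop}

\begin{proof}
\textbf{Step 1} (\emph{the null set}). Let
$|d|_n^2=n^{-1}\sum_{i\le n}d(X_i)^2$. Almost surely,
\begin{equation}
\label{eq:lln}
  \sqrt{L_n/n}\,\max_{i\le n}D(X_i)\to0,\qquad
  \sup_{d\in\cD_q}\big||d|_n-1\big|\to0.
\end{equation}
The first limit holds because $\sum_{i\le n}D(X_i)^{2+\alpha}=O(n)$ by the
strong law. For the second, cover $\cD_q$ by finitely many brackets of width
at most $\delta$, and pick one $d'\in\cD_q$ in each. If $d,d'\in[l,u]$ then
$\big||d|_n-|d'|_n\big|\le|u-l|_n$. By the strong law, $|d'|_n\to1$ and
$|u-l|_n\to\|u-l\|_2\le\delta$, and $\delta$ is arbitrary. From now on we
fix a path satisfying \eqref{eq:lln} and take limits along the given
subsequence.

\textbf{Step 2} (\emph{expansion}). For $f\in\cM_q\setminus\{f^\star\}$,
put $t=h(f)\sqrt{2n/L_n}$ and $y_i=h(f)d_f(X_i)$. Then
$\Lambda_n(f)=2L_n^{-1}\sum_{i\le n}\log(1+y_i)$, and by \eqref{eq:hell}
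\[
  \frac2{L_n}\sum_{i=1}^ny_i=2tI_n(d_f)-\frac{t^2}2,\qquad
  \frac1{L_n}\sum_{i=1}^ny_i^2=\frac{t^2}2\,|d_f|_n^2.
\]
Eventually $I_n\le5/4$ on $\cD_q$, and then $\log(1+y)\le y$ shows that
$\Lambda_n(f)<0$ whenever $t>5$. For $t\le5$, \eqref{eq:lln} shows that
$\max_i|y_i|\to0$ and $|d_f|_n\to1$ uniformly. As
$2\log(1+y)=2y-y^2+o(y^2)$, we obtain
\begin{equation}
\label{eq:quad}
  \Lambda_n(f)=2t\langle d_f,g\rangle-t^2+o(1)
  \qquad\text{uniformly over $f$ with }t\le5.
\end{equation}

\textbf{Step 3} (\emph{optimization}). We have $2ta-t^2\le a_+^2$, and
$t\le5$ forces $h(f)\to0$. Hence
$\limsup_nZ_n^r\le\Phi(\cD_r(\varepsilon),g)$ for every $\varepsilon>0$. The
sets $\cl\cD_r(\varepsilon)$ are compact, as the bracketing numbers are
finite, and they decrease to $\bD_r$. Letting $\varepsilon\to0$ gives the
upper bound.

Conversely, let $0<t\le5$, and let $d\in\bD_r^c$ be reached along $(f_s)$.
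For large $n$, the intermediate value theorem provides a nonrandom $s_n$ with
$h(f_{s_n})=t\sqrt{L_n/(2n)}$. As $h(f_s)$ is positive and continuous on
$(0,1]$, we have $s_n\to0$ and thus $d_{f_{s_n}}\to d$. By \eqref{eq:quad},
$\liminf_nZ_n^r\ge2t\langle d,g\rangle-t^2$. The lower bound follows by
taking the supremum over rational $t$ and over $d$ in a fixed countable
dense subset of $\bD_r^c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $\Delta_n(q,p)/L_n=Z_n^q-Z_n^p$. For the upper bound, choose a
subsequence that attains the limit superior, refine it by Proposition
\ref{prop:compact} with $\cQ=\cD_q$, and apply Proposition
\ref{prop:expand}.

For the lower bound, fix $g\in L_0^2$ with $\|g\|_2=1$. By \eqref{eq:hw},
almost surely $I_n(g)\to1$ along a subsequence. Refine it by Proposition
\ref{prop:compact} with $\cQ=\cD_q\cup\{g\}$, and let
$\langle\cdot,g'\rangle$ be the limit. Then $\langle g,g'\rangle=1$ and
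$\|g'\|_2\le1$, so $g'=g$. Proposition \ref{prop:expand} now gives
\[
  \limsup_{n\to\infty}\frac{\Delta_n(q,p)}{L_n}\ge
  \Phi(\bD_q^c,g)-\Phi(\bD_p,g)\quad\text{a.s.}
\]
The left side is nonnegative and the right side is positively homogeneous
of degree two in $g$, so the inequality extends to every $g\in L_0^2$. Apply
it to a sequence of functions $g$ that approaches the supremum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
We argue as in \cite{GvH13}. Since $Pd_f=-h(f)/2$, the elements of $\bD_q$
are unit vectors in $L_0^2$. Choose $g\in\bD_q^c\setminus\bD_{q^\star}$.
Then $\Phi(\bD_q^c,g)=1$. On the other hand $\Phi(\bD_{q^\star},g)<1$,
because $\bD_{q^\star}$ is closed and $\langle d,g\rangle=1-\|d-g\|_2^2/2$
for unit vectors $d$. Theorem \ref{thm:lower} yields the claim with
$\Gamma=1-\Phi(\bD_{q^\star},g)$.
\end{proof}

\section{Proof of Theorem \ref{thm:consist}}
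\label{app:consist}

Both kinds of error are excluded by Theorem \ref{thm:upper}.

\begin{proof}[Proof of Theorem \ref{thm:consist}]
We must show that almost surely, for all large $n$,
\begin{equation}
\label{eq:goal}
  \Delta_n(q,q^\star)<\pen(n,q)-\pen(n,q^\star)
  \qquad\text{for all }q\ne q^\star.
\end{equation}
By \eqref{eq:lil}, eventually $\Delta_n(q,q^\star)\le3C\eta(q)\beta(n)$ for
all $q>q^\star$. For these $q$, \eqref{eq:goal} follows from the first
condition on the penalty.

Now let $q<q^\star$. As $\int|f-f^\star|\,d\mu\le2h(f)$ by the
Cauchy--Schwarz inequality and $f^\star\notin\cl\cM_{q^\star-1}$, there is
$\kappa>0$ such that $h\ge\kappa$ on $\cM_{q^\star-1}$. Since
$\cM_q^n\subseteq\cM_{q^\star}^n$, inequality \eqref{eq:main} at order
$q^\star$ gives
\[
  \Delta_n(q,q^\star)\le\sup_{f\in\cM_q^n}\ell_n(f)-\ell_n(f^\star)
  \le-n\kappa^2/2+o(n).
\]
The right side of \eqref{eq:goal} is $o(n)$ by the second condition on the
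penalty, so \eqref{eq:goal} holds eventually in this case too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimal}]
Part (1) follows from Theorem \ref{thm:consist}, since the ratio
$\eta(q)/\{\eta(q)-\eta(q^\star)\}$ is maximized over $q>q^\star$ at
$q=q^\star+1$. For part (2), take $q$ and $\Gamma$ from Corollary
\ref{cor:lower}, and let $c<\Gamma/\{\eta(q)-\eta(q^\star)\}$. Then almost
surely $\Delta_n(q,q^\star)>\pen(n,q)-\pen(n,q^\star)$ for infinitely many
$n$, and $\hat q_n\ne q^\star$ for each such $n$.
\end{proof}

\end{document}
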